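# Microchoice Bounds Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self bounding learning algorithm reports a guarantee on its true error together with its hypothesis. The Adaptive Microchoice bound of Langford and Blum [LB03] obtains such a guarantee by counting the choices the algorithm could have made if its statistical queries had received nearby answers. The radius that defines "nearby" exceeds the sampling error, and it grows with the complexity already accumulated. We show that the count can be taken at any scale down to a logarithmic number of examples, and that the scale can be selected after seeing the data. A radius $\kappa$ times smaller than the sampling error multiplies the leading complexity term by only $1+O(\kappa)$. A lower bound shows that this leading term is, up to constants, the best use of the counts at all scales together. The main tool is an approximate log-concavity inequality for empirical averages.

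## 1 Introduction

An algorithm that makes many data-dependent decisions can overfit, but only through decisions that could have gone another way. Langford and Blum [LB03] turn this observation into a bound. At each step their algorithm discards the choices that no answer within a confidence radius would have produced, and it pays the logarithm of the number that remain.

With $m$ examples, a confidence radius is at least of order $1/\sqrt m$. A decision won by $m^{1/4}$ examples is therefore charged as heavily as an exact tie. This seems unavoidable, since a fresh sample could easily reverse that decision. Can a margin smaller than the sampling error be used to prune a choice?

It can, and we determine the price. Let $K(\rho)$ be the sum of the logarithms of the choice set sizes after pruning at radius $\rho$. Suppose the run asks $D$ queries, and put $\alpha=\sqrt{\ln(5Dm)/2m}$ and $\kappa=\alpha/\rho$. Our main result, the *Fine Microchoice bound*, says that with probability $1-\delta$ the true error exceeds the empirical error by at most

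$$\min_\rho\left(\sqrt{\frac{(1+17\kappa)L}{2m}}+\frac{17\kappa^2L}{m}\right),\qquad L=K(\rho)+\ln\frac{50(\ln m)^2}{\delta}.$$

The minimum is over dyadic radii down to $30\ln(5Dm)/m$. As in [LB03], the distribution and decision rules are arbitrary, the algorithm is unchanged, and only the path actually followed is inspected. There are problems on which this bound is $\tilde O(1/\sqrt m)$ while the Adaptive Microchoice bound exceeds 1. For polynomially many queries and decisions won by $m^{1/4}$ examples, it gives $\tilde O(m^{-3/8})$, where stability arguments give $\tilde O(m^{-1/4})$.

Section 2 reviews the earlier bounds and motivates our approach. Section 3 proves the inequality on which the approach rests, and Section 4 derives the main result. Section 5 gives the lower bound, and Section 6 compares our method with others.

Self bounding algorithms and query trees are due to Freund [Fre98]. The closest later work we know is on locally simultaneous inference [ZF22] and on privacy analyses that charge only for close calls [BSU17, CL23].

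## 2 Query Tree Bound Review

A sample $z^m=(z_1,\dots,z_m)$ is drawn independently from a distribution $P$ on labeled examples. We write $E_P(h)$ and $E(h,z^m)$ for the true and empirical errors of $h$. The following is standard.

**Theorem 2.1** *(Folk Theorem [McA98]) Let $\mu$ be a measure of total mass at most 1 on a countable set of hypotheses. It may depend on $P$ but not on the sample. Put $\lambda(h)=\ln\frac1{\delta\mu(h)}$. Each of the following holds with probability at least $1-\delta$:*

- *every $h$ with $E(h,z^m)=0$ has $E_P(h)\le\lambda(h)/m$;*
- *every $h$ has $E_P(h)\le E(h,z^m)+\sqrt{\lambda(h)/2m}$.*

For a vector $\chi$ of binary predicates on examples, let $\hat P_\chi$ be its sample average and $P_\chi$ its expectation. All distances between vectors are in the maximum norm.

We use the batch query model of [LB03]. An algorithm is a finitely branching tree. Each internal node $v$ holds a vector $\chi_v$ of $q_v\ge1$ predicates, and a rule that assigns a child to every point of $[0,1]^{q_v}$. The algorithm moves to the child assigned to $\hat P_{\chi_v}$ until it reaches a leaf. We identify a leaf with its hypothesis $h$, treating different leaves as different hypotheses. A randomized algorithm is handled by fixing its random bits.

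For $a\in\mathbb R^{q_v}$, let $C_v(a,\rho)$ be the set of children assigned to points of $[0,1]^{q_v}$ within distance $\rho$ of $a$. If the run visits internal nodes $v_1,\dots,v_d$, with $d\ge1$, define

$$\hat C_i(\rho)=C_{v_i}(\hat P_{\chi_{v_i}},\rho),\qquad K(\rho)=\sum_{i=1}^d\ln|\hat C_i(\rho)|.$$

In this notation, the main result of Langford and Blum reads as follows.

**Theorem 2.2** *(Adaptive Microchoice Theorem [LB03]) Define recursively*

$$\rho_i=2\sqrt{\frac1{2m}\Big(\ln\frac{2q_{v_i}i(i+1)}\delta+\sum_{j<i}\ln|\hat C_j(\rho_j)|\Big)}.$$

*The two conclusions of Theorem 2.1 hold for the output hypothesis with $\lambda(h)=\ln\frac{d+1}\delta+\sum_i\ln|\hat C_i(\rho_i)|$.*

### 2.1 A Gaussian Calculation

The proof of Theorem 2.2 spreads confidence over the choices near the true answers. Its radius must therefore reach from the true answers to the observed ones. We will instead spread confidence around random centers and average the results. This subsection is motivation only.

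Pretend that the vector of all answers on the path to $h$ is Gaussian. Let $B$ be a set of answer vectors that lead to $h$ with $K(\rho)\le k$, and let its probability be $e^{-\lambda}$. Let $U$ be the cube of radius $\alpha$ around the true answers, so that $\Pr[U]$ is nearly 1. Log-concavity of Gaussian measure gives

$$\Pr[(1-\eta)B+\eta U]\ge\Pr[B]^{1-\eta}\Pr[U]^\eta\approx e^{-(1-\eta)\lambda}.$$

Now draw independent answers and stretch them away from their mean by the factor $1/(1-\eta)$. With probability at least about $e^{-(1-\eta)\lambda}$, they land within about $\eta\alpha$ of $B$. For $\eta$ of order $\rho/\alpha$, pruning around these centers gives $h$ an average weight of at least about $e^{-k-(1-\eta)\lambda}$. This exceeds the probability of $B$ once $\lambda>k/\eta$. The weights sum to at most 1, so leaves with $\lambda$ much larger than $k\alpha/\rho$ are collectively unlikely.

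Real answers are not Gaussian, and there may be more queries than examples. The next section supplies a substitute for log-concavity.

## 3 The Shrinking Lemma

For a vector $\chi$ of $D$ predicates, put

$$\ell=\ln(5Dm),\qquad\alpha=\sqrt{\ell/2m}.\tag{1}$$

We want to move the answers of an unlikely sample a fraction $\eta$ of the way to their means. Resampling an $\eta$ fraction of the examples does this, but it adds noise of order $\alpha\sqrt\eta$, whereas the calculation above needs $\alpha\eta$. We obtain the same drift while changing fewer examples.

The sequential coupling below follows Marton's method [Mar86]. Interpolating the drift of a process is the idea behind entropic proofs of Gaussian inequalities such as those of [Leh13]. A different discrete Brunn–Minkowski inequality appears in [OV12].

We use Freedman's inequality [Frd75] in the following form. Suppose a martingale starts at 0 and has increments of absolute value at most $b$. Then, with probability at least $1-2e^{-\ell}$, either its conditional variances sum to more than $V$, or its final absolute value is at most $\sqrt{2V\ell}+2b\ell/3$.

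**Lemma 3.1** *(Shrinking Lemma) Let $m\ge150$ and $0<\eta<1$. Suppose $B\subset\mathbb R^D$ satisfies $\Pr[\hat P_\chi\in B]\ge e^{-\lambda}$. Put*

$$\tau=\min\Big\{1,\sqrt{(\lambda+2\ell)/m}\Big\},\qquad w=\alpha\big(\eta+2\sqrt{\eta\tau}+3\alpha\big).$$

*Let $B'$ consist of the points within distance $w$ of $(1-\eta)a+\eta P_\chi$ for some $a\in B$. Then*

$$\ln\frac1{\Pr[\hat P_\chi\in B']}\le\frac{1-\eta}{1-1/m}\,\lambda+\frac1{10}.$$

**Proof.** Only the values $\chi(z)$ matter, so we may take the example space to be finite, with $P$ positive everywhere. Decreasing $\lambda$ strengthens the conclusion, so we may assume $\Pr[\hat P_\chi\in B]=e^{-\lambda}$.

Let $\nu$ be $P^m$ conditioned on $\hat P_\chi\in B$, and let $Q_t$ be the law of $z_t$ given $z_1,\dots,z_{t-1}$ under $\nu$. Let $u_t$ be the total variation distance between $Q_t$ and $P$. The mixture $Q'_t=(1-\eta)Q_t+\eta P$ is at distance $\eta u_t$ from $Q_t$.

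Generate pairs $(z_t,z'_t)$ in order. Given all earlier pairs, draw $z_t\sim Q_t$ and $z'_t\sim Q'_t$, coupled so that they differ with probability $\eta u_t$. The first sequence has law $\nu$. Let $\nu'$ be the law of the second, and let $\hat P'_\chi$ be its answer vector.

*The second sample has smaller relative entropy.* The law of $z'_t$ given $z'_1,\dots,z'_{t-1}$ is a conditional average of $Q'_t$. The chain rule and two uses of convexity give

$$\mathrm{KL}(\nu'\|P^m)\le\sum_t\mathbf E\,\mathrm{KL}(Q'_t\|P)\le(1-\eta)\sum_t\mathbf E\,\mathrm{KL}(Q_t\|P)=(1-\eta)\lambda.\tag{2}$$

*Few examples change.* Put $A_t=\sum_z\sqrt{P(z)Q_t(z)}$. Cauchy–Schwarz gives $u_t^2\le(1-A_t)(1+A_t)$, so $0<A_t\le e^{-u_t^2/2}$. Each factor of

$$\prod_t\frac1{A_t}\sqrt{\frac{P(z_t)}{Q_t(z_t)}}$$

has conditional mean 1. Also, $\prod_tP(z_t)/Q_t(z_t)=e^{-\lambda}$ almost surely. Hence $\mathbf E\exp(\frac12\sum_tu_t^2)\le e^{\lambda/2}$. By Markov's inequality, $\sum_tu_t^2\le\lambda+2\ell$ except with probability $e^{-\ell}$. In that case Cauchy–Schwarz and $u_t\le1$ give

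$$\sum_tu_t\le m\tau.\tag{3}$$

*The answers shrink accurately.* Let $f$ be one coordinate of $\chi$, and write $Q_tf$ for its mean under $Q_t$. Then

$$m\big(\hat P'_f-(1-\eta)\hat P_f-\eta P_f\big)=\sum_t\big[f(z'_t)-f(z_t)-\eta(P_f-Q_tf)\big]+\eta\sum_t\big[f(z_t)-Q_tf\big].$$

Both sums are martingales. The first has increments of absolute value at most 2 and conditional variances at most $\eta u_t$. By Freedman's inequality, the probability that (3) holds and this sum exceeds

$$\sqrt{2\eta m\tau\ell}+4\ell/3\le m\alpha(2\sqrt{\eta\tau}+3\alpha)$$

in absolute value is at most $2e^{-\ell}$. Each increment of the second sum lies in a predictable interval of length 1. By the Azuma–Hoeffding inequality, that sum exceeds $m\alpha$ in absolute value with probability at most $2e^{-\ell}$.

A union bound now shows that $\hat P'_\chi\in B'$ with probability

$$p\ge1-(4D+1)e^{-\ell}\ge1-1/m.$$

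The binary entropy of such a $p$ is below $1/20$, since $m\ge150$. Applying the data processing inequality to this event gives

$$\mathrm{KL}(\nu'\|P^m)\ge\Big(1-\frac1m\Big)\ln\frac1{\Pr_{P^m}[\hat P_\chi\in B']}-\frac1{20}.$$

Together with (2), this proves the lemma. ∎

## 4 Combining Shrinking with the Query Tree

### 4.1 Admissible Radii

For a leaf $h$, let $D$ be the total number of queries on its path, and define $\ell$ and $\alpha$ by (1). A radius $\rho\in\{1,\frac12,\frac14,\dots\}$ is *admissible* for $h$ if $\rho\ge30\ell/m$. For a run ending at $h$, put

$$\kappa=\frac\alpha\rho,\qquad L=K(\rho)+\ln\frac{50(\ln m)^2}\delta,\qquad\epsilon_\rho=\sqrt{\frac{(1+17\kappa)L}{2m}}+\frac{17\kappa^2L}m.\tag{4}$$

Minima over $\rho$ range over admissible radii, and an empty minimum is infinite. No radius is admissible when $m<150$, so assume $m\ge150$. Then $\ell>5$, and $60\alpha^2\le\rho\le1$ implies

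$$\alpha\le0.13,\qquad\alpha\le\kappa,\qquad\kappa\alpha\le\frac1{60},\qquad\kappa^2\le\frac m{9000}.\tag{5}$$

At most $\log_2m$ radii are admissible for any leaf at all.

### 4.2 A Measure on the Leaves

Fix $\rho$. Let $G$ be the set of integer powers of $9/8$ in $[m^{-1/2},m]$, so that $|G|\le13\ln m$. Draw $y$ uniformly from $G$, set $\eta=1/(1+y)$, and draw an independent ghost sample from $P^m$. At each node $v$, turn the ghost answers $\tilde P_{\chi_v}$ into the center

$$b_v=\frac{\tilde P_{\chi_v}-\eta P_{\chi_v}}{1-\eta}.$$

Start with mass 1 at the root. Each node divides its mass equally among $C_v(b_v,\rho/2)$, and discards it if that set is empty. Let $\mu(h)$ be the expected mass that reaches $h$.

This is the allocation of [LB03] with random centers in place of the true answers. It has total mass at most 1 and does not depend on the real sample. The algorithm never needs to compute it.

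**Lemma 4.1** *Let $\rho$ be admissible for $h$, and let $\chi$ list the predicates on the path to $h$. Let $B$ be a set of answer vectors for $\chi$, each of which leads to $h$ with $K(\rho)\le k$. If $\Pr[\hat P_\chi\in B]\ge e^{-\lambda}$, then*

$$\ln\frac1{\mu(h)}\le k+\ln(15\ln m)+\lambda-\frac\lambda{1+17\kappa+24\kappa^2\sqrt{\lambda/m}}.$$

**Proof.** Take $\tau$ as in Lemma 3.1, and let $y$ be the smallest power of $9/8$ that is at least $14\kappa+20\kappa^2\tau$. By (5), $y\ge m^{-1/2}$ and

$$\frac{1+y}m\le\frac1m+\frac98\Big(\frac{14}{\sqrt{9000m}}+\frac{20}{9000}\Big)\le\frac1{40}.\tag{6}$$

Thus $y\in G$. Apply Lemma 3.1 with $\eta=1/(1+y)$, obtaining $w$ and $B'$.

We first show that $w/(1-\eta)\le\rho/2$. This is equivalent to

$$2\kappa+4\kappa\sqrt{\tau(1+y)}+6\kappa\alpha(1+y)\le y.$$

The middle term is at most $4\kappa+4\kappa\sqrt{\tau y}\le4\kappa+0.4y+10\kappa^2\tau$. By (5), the last term is at most $\kappa+0.1y$. The left side is therefore at most $7\kappa+10\kappa^2\tau+y/2\le y$, as required.

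Suppose this $y$ is drawn and the ghost answers to $\chi$ lie in $B'$. Then some $a\in B$ satisfies $\|b_v-a_v\|\le\rho/2$ at every node $v$ on the path, where $a_v$ is the part of $a$ belonging to $v$. So $C_v(b_v,\rho/2)$ contains the next node of the path and is contained in $C_v(a_v,\rho)$. The mass reaching $h$ is thus at least $e^{-k}$. Consequently,

$$\mu(h)\ge\frac{e^{-k}\Pr[\hat P_\chi\in B']}{13\ln m},$$

and Lemma 3.1 gives

$$\ln\frac1{\mu(h)}\le k+\ln(15\ln m)+\frac{1-\eta}{1-1/m}\,\lambda.$$

The coefficient of $\lambda$ equals $1-1/(1+y')$, where $y'=y/(1-(1+y)/m)$. By (5), (6) and $\tau\le\sqrt{\lambda/m}+2\alpha$,

$$y'\le\frac{40}{39}\cdot\frac98\Big(14\kappa+\frac23\kappa+20\kappa^2\sqrt{\lambda/m}\Big)\le17\kappa+24\kappa^2\sqrt{\lambda/m}.\qquad∎$$

The observed count now certifies that the output leaf has large measure.

**Lemma 4.2** *Fix $\rho$, and put $\delta_0=\delta/\log_2m$ and $\lambda(h)=\ln\frac2{\delta_0\mu(h)}$. The probability that $\rho$ is admissible for the output $h$ and $\lambda(h)>2m\epsilon_\rho^2$ is at most $\delta_0/2$.*

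**Proof.** Fix a leaf $h$ that is reached with positive probability and for which $\rho$ is admissible. Its path has finitely many possible answer vectors. Lemma 4.1, applied to all those that lead to $h$, shows that $\lambda=\lambda(h)$ is finite.

Let $B$ be the set of possible answer vectors that lead to $h$ and give $2m\epsilon_\rho^2<\lambda$. Suppose that $\Pr[\hat P_\chi\in B]\ge e^{-\lambda}$. Choose a vector in $B$ that maximizes $K(\rho)$. Let $k$ be this maximum, and let $L$ and $\epsilon_\rho$ be the values in (4) for that vector.

Substitute $\ln(1/\mu(h))=\lambda-\ln(2/\delta_0)$ into Lemma 4.1. Since $k+\ln(30\ln m/\delta_0)\le L$, we obtain

$$\lambda\le(1+17\kappa)L+\frac{24\kappa^2L}{\sqrt m}\sqrt\lambda.$$

It follows that

$$\sqrt\lambda\le\sqrt{(1+17\kappa)L}+\frac{24\kappa^2L}{\sqrt m}\le\sqrt{2m}\,\epsilon_\rho,$$

which contradicts membership in $B$. Hence $\Pr[\hat P_\chi\in B]<e^{-\lambda}=\delta_0\mu(h)/2$. Summing over leaves completes the proof. ∎

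### 4.3 The Fine Microchoice Bounds

Let $A$ be any query tree algorithm, and let $h=A(z^m)$. With $\kappa$, $L$ and $\epsilon_\rho$ as in (4), we have our two main theorems.

**Theorem 4.3** *(Realizable Fine Microchoice Theorem) For every $P$ and every $\delta\in(0,1)$,*

$$\Pr_{z^m\sim P^m}\Big[E(h,z^m)=0\ \text{ and }\ E_P(h)>2\min_\rho\epsilon_\rho^2\Big]\le\delta.$$

**Theorem 4.4** *(Agnostic Fine Microchoice Theorem) For every $P$ and every $\delta\in(0,1)$,*

$$\Pr_{z^m\sim P^m}\big[E_P(h)>E(h,z^m)+\epsilon\big]\le\delta$$

$$\textit{for}\quad\epsilon=\min_\rho\left(\sqrt{\frac{(1+17\kappa)L}{2m}}+\frac{17\kappa^2L}m\right).$$

**Proof of both.** For each radius, apply the appropriate part of Theorem 2.1 to its measure $\mu$, with confidence parameter $\delta_0/2$. By Lemma 4.2, the bound for that radius fails with probability at most $\delta_0$. Sum over the at most $\log_2m$ radii. ∎

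Computing these bounds takes the same counting operation as Theorem 2.2, repeated at no more than $\log_2m$ radii. The radius need not grow with the accumulated complexity, and it may lie far below $1/\sqrt m$.

The new bound is not smaller than Theorem 2.2 on every sample, because of its constants and logarithms. Reporting the smaller of the two, each computed with $\delta/2$, retains the advantages of both.

### 4.4 Examples

In these examples $\delta$ is constant, $D$ is polynomial in $m$, and $\tilde O$ hides powers of $\ln m$.

#### 4.4.1 Narrow Decisions

Suppose no decision on the path would change if each query count moved by at most $R\le\sqrt m$ examples, where $R/m$ is admissible. Then $K(R/m)=0$ and $\kappa=\sqrt{m\ell/2}/R$, so

$$\epsilon=\tilde O\Big(\frac1{m^{1/4}\sqrt R}+\frac1{R^2}\Big).\tag{7}$$

The same holds whenever $K(R/m)$ is polylogarithmic. Every radius in Theorem 2.2 exceeds $1/\sqrt m$, so this margin alone allows that theorem no pruning.

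#### 4.4.2 Nearly Repeated Queries

Langford and Blum note that repeated queries are a weakness of their bound. Small radii handle such repetition, even when it is inexact and the algorithm is unaware of it.

Let $m$ be large, and let $f_1,\dots,f_j$ be predicates of mean $1/2$, where $j\le m^{1/3}$. Let $\rho$ be the largest dyadic radius not exceeding $1/(50j\sqrt m)$, and let $W$ be a set of examples with $P(W)\le\rho/10$. Consider any binary tree with all leaves at depth $4m$, in which each node compares one answer with $1/2$. Assume that each node's predicate agrees with one of the $f_t$ outside $W$.

Each of the following holds with probability at least $0.9$:

- All $|\hat P_{f_t}-1/2|$ exceed $2\rho$, since each binomial point probability is at most $1/\sqrt m$.
- All $|\hat P_{f_t}-1/2|$ are at most $\sqrt{\ln(20j)/2m}$, by Hoeffding's inequality.
- At most a $\rho$ fraction of the sample lies in $W$, by Markov's inequality.

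When all three hold, $K(\rho)=0$ and Theorem 4.4 gives

$$\epsilon=\tilde O\big(\sqrt{j/m}+j^2/m\big)=\tilde O\big(\sqrt{j/m}\big).$$

On the same samples, Theorem 2.2 retains both children at every step $i\ge4j$. Its complexity is at least $(4m-4j)\ln2>2m$, so its bound exceeds 1. Sharper confidence intervals would not remove the difficulty: every true answer in this tree lies within a small fraction of its own standard error from the threshold.

## 5 A Matching Lower Bound

Could the factor $\kappa$ be reduced, or could the counts at several radii be combined more profitably than by taking a minimum? For the leading term, the answer to both questions is no. The witness is greedy feature selection followed by a majority vote, a familiar way to overfit [DFH+15, BH15]. What we add is control of its pruned choice sets at every radius.

**Theorem 5.1** *(Microchoice Lower Bound) There are absolute constants $c,C>0$ with the following property. Let $D\ge m$, and define $\ell$, $\kappa$ and admissibility from $D$ as above. Assign a budget $k(\rho)\in[C\ell,\infty]$ to each admissible radius, and suppose that*

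$$\Lambda:=\min_\rho\,(1+\kappa)k(\rho)\le\min\{m,\sqrt D\}.$$

*Then there are a distribution and an algorithm asking $D$ queries such that, with probability at least $1/2$,*

$$K(\rho)\le k(\rho)\ \text{ for all admissible }\rho,\qquad\text{and}\qquad E_P(h)\ge E(h,z^m)+c\sqrt{\Lambda/m}.$$

**Proof.** We take $C$ large. This makes $m$, $D$, $m/\ln D$ and $\Lambda/\ln D$ large as well. Let $n$ be the largest odd integer not exceeding $\Lambda/(1000\ln D)$, so that $n\ln D\ge\Lambda/3000$. Put

$$N=\lfloor D/n\rfloor\ge\sqrt D/2,\qquad s=\sqrt{m\ln D}\le m/8.$$

The label and $nN$ features are independent fair bits, so every hypothesis has true error $1/2$. The *score* of a feature is the number of examples on which it equals the label. Scores are independent $\mathrm{Bin}(m,1/2)$ variables.

Divide the features into $n$ groups of size $N$. Step $i$ queries the scores in group $i$ and selects the largest, breaking ties by index. The output is the majority vote of the selected features. Ignored queries bring the total to $D$.

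*The choice sets are small.* By Hoeffding's inequality, all scores are at most $m/2+s$ except with probability $1/D$. Fix $\rho$ and put $g=\lfloor2\rho m\rfloor$. Let $M_i$ count the features in group $i$ whose scores are at most $m/2+s$ and within $g$ of the group maximum. The $M_i$ are independent, and $|\hat C_i(\rho)|\le M_i$ on the event just described.

Let $b$ be the binomial mass function. For $0\le x\le m/2+2s$,

$$\frac{b(x)}{b(x+1)}=\frac{x+1}{m-x}\le e^{20s/m}.$$

Let $T$ be the maximum of $N-1$ independent scores. If $g\le s$, then

$$\mathbf EM_i=N\sum_{x\le m/2+s}b(x)\Pr[T\le x+g]\le e^{20(g+1)s/m}\,N\sum_xb(x)\Pr[T<x]\le e^{20(g+1)s/m}.$$

The last step holds because at most one feature is the strict maximum. If $g>s$, the same bound follows from $M_i\le D=e^{s^2/m}$.

Since $g+1\le3\rho m$, we have $\mathbf E\prod_iM_i\le e^{60n\rho s}$. Apply Markov's inequality at each of the fewer than $m$ radii. Except with probability $1/20+1/D$, all of them satisfy

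$$K(\rho)\le60n\rho s+\ln(20m).\tag{8}$$

If $\kappa\le1$, then $K(\rho)\le n\ln D\le\Lambda/2\le k(\rho)$. If $\kappa>1$, then $\ell\le3\ln D$ gives

$$\frac{k(\rho)}2\ge\frac\Lambda{4\kappa}\ge\frac{\Lambda\rho}5\sqrt{\frac m{\ln D}}\ge200n\rho s.$$

Also $k(\rho)/2\ge\ln(20m)$, so (8) again gives $K(\rho)\le k(\rho)$.

*The selected scores are large.* Put $u=(\ln D)/4\ge9$ and $t=\sqrt{u/m}\le1$. For a score $Y$, let $Z=e^{t(2Y-m)}$. Then

$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}=(1+\tanh^2t)^m\le e^u.$$

By the Paley–Zygmund inequality, $Z\ge\mathbf EZ/2$ with probability at least $D^{-1/4}/4$. Since $\ln\cosh t\ge5t^2/12$, this event implies $t(2Y-m)\ge5u/12-\ln2\ge u/3$, and hence $Y\ge m/2+s/12$. So every selected score is at least $m/2+s/12$, except with probability $n\exp(-D^{1/4}/8)\le1/20$.

*The vote overfits.* Condition on all the scores, and assume the selected ones are this large. The sets of examples on which the selected features are correct are then independent, uniformly random sets of prescribed sizes. On any one example, the selected features are correct independently, each with probability at least $1/2+\beta$, where $\beta=s/(12m)$ and $n\beta^2\le1/4$.

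Consider a majority of $n$ independent votes, each correct with probability $1/2+x$. For $0\le x\le\beta$, the derivative of its success probability is

$$n\binom{n-1}{(n-1)/2}2^{-(n-1)}(1-4x^2)^{(n-1)/2}\ge\sqrt{n/2}\,(1-2n\beta^2)\ge\frac{\sqrt n}3.$$

By monotonicity, the empirical accuracy has conditional mean at least $1/2+\sqrt n\,\beta/3$.

The coordinates of a uniformly permuted vector are negatively associated, and so are unions of independent such families [JP83]. This means that increasing functions of disjoint sets of coordinates have nonpositive covariance. The vote's correctness indicators on two different examples are such functions. The empirical accuracy therefore has conditional variance at most $1/(4m)$. By Chebyshev's inequality, with conditional probability at least $3/4$,

$$E_P(h)-E(h,z^m)\ge\frac1{36}\sqrt{\frac{n\ln D}m}-\frac1{\sqrt m}\ge c\sqrt{\Lambda/m}.$$

The failure probabilities sum to less than $1/2$. ∎

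For constant $\delta$, Theorem 4.4 gives $\epsilon=O(\sqrt{\Lambda/m}+\kappa\Lambda/m)$ on every run that respects the budgets, where $\kappa$ belongs to the minimizing radius. The two theorems therefore match up to a constant whenever $\kappa^2\Lambda\le m$. In that range, no valid bound that depends only on $m$, $D$, $\delta$ and monotonically on the counts $K(\cdot)$ can improve on Theorem 4.4 by more than a constant factor. In particular, for polylogarithmic $K(R/m)$, the rate (7) is optimal up to logarithms when $m^{1/6}\le R\le\sqrt m$.

## 6 Comparison with Other Work

**Pruning by confidence regions.** Freund [Fre98] and Langford and Blum [LB03] discard a choice when a confidence region rules it out. Locally simultaneous inference [ZF22] applies this principle to general selection problems. The zoom correction [ZF24] and the Cumulative-Gap interval [SB26] sharpen it for the selection of a winner. These methods gain from gaps at or above the sampling error, while Theorem 4.4 also discards choices that remain statistically plausible. Conditional inference [LSST16] can use smaller gaps, but its exact guarantees assume Gaussian data and polyhedral selection events.

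**Stability and privacy.** In Section 4.4.1, replacing any $R$ examples leaves the output unchanged. Propose-test-release [DL09] can release such an output with privacy parameter $\tilde O(1/R)$, and the transfer theorem of [BNS+16] then bounds the error gap by $\tilde O(1/R)$. The rate (7) is polynomially smaller for every $R=m^\gamma$ with $0<\gamma<1/2$. The gain uses the fact that the margin is witnessed by polynomially many statistical queries.

The reusable holdout [DFH+15], Guess and Check [RRS+20], and the analyses of [BSU17, CL23] also pay mainly for selected queries. They do so by changing the answers that the algorithm receives.

**Adapted priors.** Using a prior that depends on $P$, and then bounding its weight empirically, is the idea of localization [Cat07]. The measure of Section 4.2 is a prior of this kind. A prior can also be built from part of the sample, as Luo, Luo and Li [LLL22] do for rounded gradient descent. As an informal comparison, withholding an $\eta$ fraction of the sample moves the answers by about $\alpha\sqrt\eta$, which suggests a complexity factor of $\kappa^2$ for that approach. The Shrinking Lemma is what brings the factor down to $\kappa$.

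## 7 Conclusion

A choice need not be statistically implausible to be pruned from a query tree. Pruning at radius $\rho$ costs a factor $1+O(\alpha/\rho)$ in the leading complexity term, and the best radius can be selected from the data. Greedy feature selection shows that this exchange rate is correct at all scales simultaneously.

Two questions remain. We do not know whether the term $\kappa^2L/m$ is necessary; it dominates only when $\kappa^3L$ is at least of order $m$, or when the bound is already of constant order. We have also not optimized the constant 17, which determines how large a sample must be before the smaller radii help in practice.

## References

[BH15] A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.

[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

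[BSU17] M. Bun, T. Steinke, and J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.

[Cat07] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

[CL23] E. Cohen and X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

[DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

[Frd75] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[Fre98] Y. Freund. Self bounding learning algorithms. *COLT*, 1998.

[JP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.

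[LB03] J. Langford and A. Blum. Microchoice bounds and self bounding learning algorithms. *Machine Learning*, 51:165–179, 2003.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*, 49:885–899, 2013.

[LLL22] X. Luo, B. Luo, and J. Li. Generalization bounds for gradient methods via discrete and continuous prior. *NeurIPS*, 2022.

[LSST16] J. Lee, D. Sun, Y. Sun, and J. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44:907–927, 2016.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

[McA98] D. McAllester. Some PAC-Bayesian theorems. *COLT*, 1998.

[OV12] Y. Ollivier and C. Villani. A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM Journal on Discrete Mathematics*, 26:983–996, 2012.

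[RRS+20] R. Rogers, A. Roth, A. Smith, N. Srebro, O. Thakkar, and B. Woodworth. Guaranteed validity for empirical approaches to adaptive data analysis. *AISTATS*, 2020.

[SB26] K. Shi and R. F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.

[ZF22] T. Zrnic and W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.

[ZF24] T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.
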